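# Non-coverage of quantile bias reduced confidence intervals with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile bias reduced confidence intervals compare the profile score with a four-cumulant approximation to a quantile of the efficient score. We ask what estimating the nuisance parameter does to their non-coverage probability. We consider random samples from smooth continuous models, under exponential moment and consistency conditions. At a fixed parameter value, we expand the ratio of the actual to the nominal non-coverage probability $\alpha$, uniformly for $\exp(-cn)\le\alpha\le1/2$ with some $c>0$. If the squared efficient score is correlated with a nuisance score, the third-order accuracy claimed for these intervals fails, but the ratio is at most $1+O(n^{-1})$ over the whole range. Restoring third-order accuracy by adjusting the last Cornish–Fisher term makes the ratio unbounded, unless a fifth-order coefficient vanishes. In full exponential families, the intervals are third-order accurate at all levels and nuisance values if and only if the standardized efficient score does not involve the nuisance parameter.

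## 1 Introduction

A confidence interval is reported with a nominal probability of missing the parameter, and its user needs the actual probability not to be much larger. At high confidence levels the relevant comparison is a ratio. An excess of $0.004$ hardly matters at the 90% level, but at the 99.9% level it multiplies the error rate by five.

Pinheiro, Ferrari and Medeiros (2018), henceforth PFM, call this ratio the non-coverage discrepancy and use it to assess their quantile bias reduced (QBR) intervals. A QBR limit equates the score to a Cornish–Fisher approximation of its quantile. PFM prove that the coverage error is $O(n^{-3/2})$ in one-parameter models. With nuisance parameters, they combine the profile score with a mean correction and the cumulants of the efficient score, and state the same order of error (their eq. (9)). The two scores, however, share only their leading term. The simulation in their Table 6 hints at a systematic effect: the discrepancies lie between $0.70$ and $0.97$ at the 90% level, and between $0.3$ and $0.7$ at the 99% level.

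Cumulant corrections of score equations go back to Bartlett (1953); for the median, see Kenne Pagui et al. (2017) and Benussi et al. (2026). Harris (1985) expanded the null distribution of the score statistic to order $n^{-1}$, and Cordeiro and Ferrari (1991) removed the term of that order. These results concern absolute errors at fixed levels. Third-order accuracy is also given by $r^*$ (Barndorff-Nielsen, 1986) and by the constrained bootstrap (DiCiccio et al., 2001; Lee and Young, 2005), for which DiCiccio et al. (2015) quantify nuisance effects. Control of relative error at exponentially small $\alpha$ is associated with saddlepoint methods, such as that of Skovgaard (1996), which use the likelihood ratio itself. In view of Cramér (1938), one would not expect such control from four cumulants.

This paper shows that estimating the nuisance parameter gives QBR intervals the half of that control which matters for validity. We assume identically distributed observations and conditions (C1)–(C3) of Section 3, and we work at a fixed parameter value. The outcome depends on a number $\rho\ge0$, which vanishes only when the squared efficient score is uncorrelated with every nuisance score. First, if $\rho>0$, the coverage error has exact order $n^{-1}$ for all but at most one $\alpha<1/2$, so eq. (9) of PFM is false in general. Second, in the same case the discrepancy is at most $1+O(n^{-1})$ uniformly down to exponentially small $\alpha$, and within that range it is below one at all sufficiently high confidence levels. Third, repairing the error in the usual way destroys this bound whenever a coefficient $\omega$ is nonzero. Fourth, we determine exactly when the claim of PFM holds in full exponential families.

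Section 2 gives the one-parameter benchmark. Section 3 contains the main results, and Section 4 treats exponential families. Section 5 closes with some remarks. The longer proofs are in three appendices.

## 2 No nuisance parameter

Let $y_1,\ldots,y_n$ be a random sample from a density $f(y;\theta)$ with scalar $\theta$ and true value $\theta_0$. Let $e(y;\theta)$ be the score of one observation divided by its standard deviation. Write $\gamma_3,\gamma_4,\ldots$ for its cumulants, and put $T=n^{-1/2}\sum_i e(y_i;\theta)$. The QBR limits solve $T=\xi_n(\pm u)$, where

$$
\xi_n(u)=u+\frac1{\sqrt n}\Big\{\gamma_1+\frac{\gamma_3}{6}(u^2-1)\Big\}
+\frac1n\Big\{\frac{\gamma_4}{24}(u^3-3u)-\frac{\gamma_3^2}{36}(2u^3-5u)\Big\}. \tag{1}
$$

The mean correction $\gamma_1$ is zero in this section.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u\ge0$ and $\alpha=1-\Phi(u)$, the discrepancies of the lower and upper limits are

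$$
D_n^+(u)=\frac{P\{T>\xi_n(u)\}}{\alpha},\qquad D_n^-(u)=\frac{P\{T<\xi_n(-u)\}}{\alpha}, \tag{2}
$$

with $T$ and $\xi_n$ evaluated at $\theta_0$. The discrepancy of the two-sided interval lies between $\frac12\max(D_n^+,D_n^-)$ and $\frac12(D_n^++D_n^-)$. We call the limits third-order accurate if $D_n^\pm(u)=1+O(n^{-3/2})$ for each fixed $u$.

Under (C1) and (C2) below, there is $c>0$ such that, uniformly for $0\le u\le c\sqrt n$,

$$
\log D_n^\pm(u)=\pm\,\omega\,\frac{u^5}{n^{3/2}}+O\Big(1+\frac{u^6}{n^2}\Big), \tag{3}
$$

where $\omega=\gamma_5/120-\gamma_3\gamma_4/24+\gamma_3^3/27$. This is a form of Cramér's theorem, and it is also the case of Theorem 1 with no nuisance parameter. The range of $u$ covers every $\alpha$ between $\exp(-c^2n/2)$ and $1/2$. If $\omega\ne0$, one of the two discrepancies diverges when $n^{3/10}\ll u\ll n^{1/2}$.

**Example 1.** *Exponential distribution.* With the mean as parameter, $(\gamma_3,\gamma_4,\gamma_5)=(2,6,24)$ and $\omega=-1/270$. The upper limit is third-order accurate, but its discrepancy is not uniformly bounded.

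## 3 Estimated nuisance parameters

Let $\theta=(\psi,\lambda)$, where $\psi$ is scalar and $\lambda\in\mathbb R^p$, and let $\theta_0=(\psi_0,\lambda_0)$ be an interior point. Write $\widehat\lambda$ for the maximum likelihood estimator of $\lambda$ at $\psi=\psi_0$. We assume that the densities have a common support and that, for some ball $\mathcal N$ centred at $\theta_0$, the following conditions hold under $\theta_0$.

- **(C1)** The function $\log f(y;\theta)$ is infinitely differentiable on $\mathcal N$, and the Fisher information at $\theta_0$ is nonsingular. For each $k\ge1$, the envelope $H_k(y)=\sup_{\mathcal N}\|\nabla^k\log f(y;\theta)\|$ satisfies $\mathrm E\exp(\epsilon_kH_k)<\infty$ for some $\epsilon_k>0$.
- **(C2)** For some $m$, the vector $\sum_{i\le m}\nabla\log f(y_i;\theta)$ has a Lebesgue density that is bounded uniformly in $\theta\in\mathcal N$.
- **(C3)** For each $\delta>0$, the probability that $\widehat\lambda$ fails to exist or that $|\widehat\lambda-\lambda_0|>\delta$ is exponentially small in $n$.

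An observation may be a vector, so regression models with a replicated design fit this framework.

Let $l_\psi$, $l_a$ and $l_{ab}$ denote derivatives of $\log f(y;\theta)$, where $a,b,\ldots$ index the components of $\lambda$. Repeated indices are summed, and $(i^{ab})$ is the inverse of $(i_{ab})=(\mathrm E\,l_al_b)$. Now $e(y;\theta)$ is the standardized efficient score: the residual of $l_\psi$ after regression on the $l_a$, scaled to have variance one. Its cumulants are again $\gamma_3,\gamma_4,\ldots$. With expectations taken under $\theta$, define

$$
v_a=\mathrm E(e^2l_a),\quad v^a=i^{ab}v_b,\quad A_{ab}=\mathrm E(e\,l_al_b),\quad B_{ab}=\mathrm E(e\,l_{ab}),\quad q=e^2-1-v^al_a,
$$

and

$$
\rho=v^av_a,\qquad
\Delta=\tfrac12 i^{ac}i^{bd}(A_{ab}A_{cd}-B_{ab}B_{cd})-\tfrac12 i^{ab}\,\mathrm E\{q\,(l_{ab}+l_al_b)\}. \tag{4}
$$

The modified profile score of PFM (their eqs. (7) and (8)) is a positive multiple of $T-\xi_n(u)$, with

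$$
\gamma_1=-\tfrac12i^{ab}(A_{ab}+B_{ab})
$$

and with the constrained estimate substituted for $\lambda$ in both $T$ and $\xi_n$. We therefore keep definition (2), now evaluated at $(\psi_0,\widehat\lambda)$. Remark 3 relates these events to the roots of the estimating equations.

To study repairs at the same time, we allow $\xi_n(u)$ to be replaced by

$$
\xi_n(u)+n^{-1}(\eta_3u^3+\eta_1u), \tag{5}
$$

where $\eta_1$ and $\eta_3$ are smooth functions of $\theta$, estimated in the same way. The QBR limits have $\eta_1=\eta_3=0$. Put

$$
g(u)=g_3u^3+g_1u,\qquad g_3=\frac\rho8+\eta_3,\qquad g_1=-\frac{3\rho}8-\frac\Delta2+\eta_1 .
$$

Finally, extend the definition of $\omega$ by

$$
\omega=\frac{\bar\gamma_5}{120}-\frac{\gamma_3\bar\gamma_4}{24}+\frac{\gamma_3^3}{27},\qquad
\bar\gamma_4=\gamma_4-3\rho,\qquad
\bar\gamma_5=\gamma_5-10v^a\mathrm E(e^3l_a)+15v^av^bA_{ab}.
$$

In the next two theorems these coefficients are evaluated at $\theta_0$.

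**Theorem 1.** *Assume (C1)–(C3). For the limits defined by (5), there is $c>0$ such that, as $n\to\infty$ and uniformly for $0\le u\le c\sqrt n$,*

$$
\log D_n^\pm(u)=-\frac1n\,\frac{\varphi(u)}{1-\Phi(u)}\,g(u)+O\Big(\frac{1+u^5}{n^{3/2}}\Big). \tag{6}
$$

*If $g_3=0$, then (3) also holds uniformly on this range.*

The proof is in Appendices A and B. At a fixed level, (6) says that each one-sided QBR interval has non-coverage probability

$$
\alpha-\frac{\varphi(u)}{8n}\big\{\rho\,(u^3-3u)-4\Delta u\big\}+O(n^{-3/2}). \tag{7}
$$

Hence the QBR limits are third-order accurate at $\theta_0$ if and only if $\rho=\Delta=0$ there. The error term of order $n^{-1}$ vanishes at $u=0$, so the median result of Kenne Pagui et al. (2017) is unaffected.

The choice $\eta_3=-\rho/8$, $\eta_1=3\rho/8+\Delta/2$ always restores third-order accuracy. Formula (7) and this repair are one-sided counterparts of the results of Harris (1985) and Cordeiro and Ferrari (1991). The uniformity in (6) gives the following further information.

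**Theorem 2.** *Assume (C1)–(C3). In each of the following cases there are constants $c,C>0$ such that the conclusions hold for all large $n$.*

*(a) If $\rho>0$, the QBR limits satisfy*

$$
D_n^\pm(u)\le\exp\Big(\frac Cn-\frac{\rho\,u^4}{16\,n}\Big),\qquad 0\le u\le c\sqrt n. \tag{8}
$$

*Moreover, let $u_*=\{\max(0,\,3+4\Delta/\rho)\}^{1/2}$ and fix $u_0>u_*$. Then $D_n^\pm(u)<1$ simultaneously for all $u\in[u_0,c\sqrt n]$.*

*(b) If $\omega\neq0$, any limits of the form (5) that are third-order accurate at $\theta_0$ satisfy*

$$
\max\{D_n^+(u),D_n^-(u)\}\ge\exp\Big(\frac{|\omega|\,u^5}{2n^{3/2}}-C\Big),\qquad 0\le u\le c\sqrt n .
$$

*Proof.* We have $\varphi(u)/\{1-\Phi(u)\}=u+O\{(1+u)^{-1}\}$. For the QBR limits, the leading term of (6) is therefore $-\rho u^4/(8n)+O\{(1+u^2)/n\}$. The remainder is at most a constant times $(n^{-1/2}+cu^4)/n$. Decreasing $c$ gives (8).

By (8), $D_n^\pm(u)<1$ once $u$ exceeds a fixed number $u_1$. On $[u_0,u_1]$, the function $g(u)=\rho u(u^2-3-4\Delta/\rho)/8$ is positive and bounded away from zero, so (6) completes the proof of (a).

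In (b), third-order accuracy and (6) force $g\equiv0$. Thus (3) applies, and the bound follows on decreasing $c$. ∎

**Remark 1.** The sign in (8) has a simple source. The proof shows that the tails of $T$ are governed by

$$
k(\tau)=\min_\zeta\,\log \mathrm E\exp(\tau e+\zeta^al_a), \tag{9}
$$

whereas (1) is calibrated for $\zeta=0$. The minimum appears because the nuisance scores must sum to zero at $\widehat\lambda$. It can only lower $k$, and so lighten the tails. The first change occurs in the fourth cumulant, one order before the first term that (1) omits. The function (9) is familiar from conditional saddlepoint approximations (Skovgaard, 1987).

**Remark 2.** The case $\rho>0$ is the usual one. Consider the sphere of linear combinations of the scores at $\theta_0$ that have variance one. Every point of this sphere is the standardized efficient score of some parameter of interest. The derivative of the skewness at $e$ in the direction $l_a$ is $3v_a$. So $\rho=0$ exactly when $e$ is a stationary point of the skewness on the sphere. Unless all third cumulants of the score vector vanish, the skewness is a nonconstant analytic function, and these points form a null set.

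**Remark 3.** PFM compute a limit by solving the modified equation for $\psi$ together with the score equations for $\lambda$. Let $\mathcal U(\theta)$ be the left side of this system divided by $n$. The modification contributes $O(u/\sqrt n+1/n)$ to $\mathcal U$ and to its first derivatives. Suppose that $u\le c\sqrt n$ with $c$ small. By (C1), outside an event of exponentially small probability,

$$
\{\mathcal U(\theta)-\mathcal U(\theta')\}^\top(\theta-\theta')\le-c'|\theta-\theta'|^2,\qquad c'>0,
$$

on a small fixed ball about $\theta_0$, and $\mathcal U$ points inward on its boundary. There is then exactly one root $(\widetilde\psi,\widetilde\lambda)$ in the ball. Apply the inequality to this root and to $(\psi_0,\widehat\lambda)$. It shows that $\widetilde\psi-\psi_0$ has the sign of the modified profile score at $\psi_0$. Theorems 1 and 2 therefore also hold for the limits given by this root.

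**Example 2.** *Normal mean.* With unknown variance, $\xi_n(u)=u$, $\rho=2$ and $\Delta=0$. The conditions are checked in Section 4. Thus $u_*=\sqrt3$, which corresponds to the two-sided level 91.7%. Here $T$ is symmetric and $T^2/n$ has a beta distribution with parameters $1/2$ and $(n-1)/2$. So $T$ has variance $1$ and fourth cumulant $-6/(n+2)$, in agreement with (7). For $n=15$, the exact discrepancies at the two-sided levels 90%, 95% and 99% are $1.01$, $0.91$ and $0.49$.

**Example 3.** *Gamma mean.* Let the shape $\phi$ be the nuisance parameter. Its information is $i(\phi)=\Psi^{(1)}(\phi)-1/\phi$, where $\Psi^{(1)}$ is the trigamma function. We have $v_1=-1/\phi$, $A=B=0$ and $\mathrm E(e^3l_\phi)=-4\phi^{-3/2}$, and hence

$$
\rho=\frac1{\phi^2i},\qquad \Delta=-\frac{2i+\phi i'}{2\phi^2i^2},\qquad
\omega=-\frac1{\sqrt\phi}\Big(\frac1{270\phi}+\frac\rho{12}\Big).
$$

Both parts of Theorem 2 apply at every parameter value. The QBR interval obeys (8), and its third-order repair has unbounded discrepancy. For $\phi=3$, the value simulated by PFM, $u_*^2\approx3.19$, which corresponds to the two-sided level 92.6%.

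The last term of (1) is needed for (8). Omitting it gives $g_3=\rho/8-1/(36\phi)$, which is negative for small $\phi$.

**Example 4.** *Student-$t$ location.* Let $\nu\ge1$ be the known degrees of freedom, $\lambda$ the log scale, and $z$ the standardized observation. The derivatives in (C1) are bounded. The score vector is an affine image of the point on the unit circle with angle $2\arctan(z/\sqrt\nu)$. This angle has a bounded density, and so does the sum of five uniform points on the circle; this gives (C2). Concavity of the log-likelihood in $\lambda$ gives (C3).

The variable $x=z^2/(\nu+z^2)$ has a beta distribution with parameters $1/2$ and $\nu/2$. Also $e^2\propto x(1-x)$, $l_\lambda=(\nu+1)x-1$ and $l_{\lambda\lambda}=-2(\nu+1)x(1-x)$. Beta moments yield

$$
\rho=\frac{2(\nu-1)^2(\nu+3)}{\nu(\nu+5)^2},\qquad
\Delta=\frac{6(\nu+1)(\nu+2)(\nu+3)}{\nu(\nu+5)^2(\nu+7)} .
$$

For $\nu=3$ we get $u_*=3$. The 95% interval then undercovers by an amount of order $n^{-1}$, so the term $C/n$ in (8) cannot be removed. In the same model $\xi_n(u)=u-(u^3-3u)/(16n)$, which is negative for $u^2>16n+3$. The non-coverage probability is then at least $1/2$, so the range $u\le c\sqrt n$ is of the largest possible order.

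## 4 Exponential families

Suppose that

$$
f(y;\theta)=\exp\{\vartheta^\top t(y)-\mathcal K(\vartheta)\},
$$

where $t(y)\in\mathbb R^{p+1}$ and $\theta\mapsto\vartheta$ is a smooth diffeomorphism onto an open subset of the natural parameter space. The parameter of interest need not be linear in $\vartheta$. Assume that, for each $\theta$, the sum of some finite number of copies of $t(y)$ has a bounded density.

Conditions (C1) and (C2) then hold, because the derivatives of $\log f$ are affine in $t$. For (C3), fix a small ball about $\vartheta_0$. When the sample mean of $t$ is close enough to its expectation, the log-likelihood is smaller on the boundary of the ball than at its centre. By concavity it is smaller everywhere outside the ball, and Chernoff's bound gives (C3).

The normal family satisfies the density assumption with three copies. For the gamma family, $s=\sum_{i\le m}y_i$ is independent of $\sum_{i\le m}\log(y_i/s)$. By Stirling's formula, the characteristic function of the latter decays with exponent $(m-1)/2$. Both variables therefore have bounded densities for large $m$, and the assumption holds.

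**Theorem 3.** *In such a family, fix $\psi_0$ and let $\Lambda$ be a connected open set of nuisance values. The following statements are equivalent.*

*(a) The QBR limits are third-order accurate at $(\psi_0,\lambda)$ for every $\lambda\in\Lambda$.*

*(b) For every $\lambda\in\Lambda$, their coverage error is $o(n^{-1})$ for two values of $\alpha\in(0,1/2)$.*

*(c) The function $e(\,\cdot\,;\psi_0,\lambda)$ does not depend on $\lambda\in\Lambda$.*

*Moreover, if $\rho=0$ throughout $\Lambda$, then*

$$
\Delta=-\tfrac12\,i^{ab}\,\mathrm E\Big(\frac{\partial e}{\partial\lambda_a}\frac{\partial e}{\partial\lambda_b}\Big)\le0 . \tag{10}
$$

The proof is in Appendix C. Thus, in these families, third-order accuracy requires that the nuisance estimate does not enter $T$ at all.

**Remark 4.** Condition (c) is explicit for the two standard kinds of parameter. Suppose that it holds for all $\psi$, on an open box of values of $(\psi,\lambda)$. Write $t=(t_1,t_2)$ with $t_1$ scalar.

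If $\psi=\mathrm E\,t_1$, then $e=(t_1-\psi)/\sigma$, and (c) says that $\sigma^2=\operatorname{var}t_1$ is a function of $\psi$. The cumulants of $t_1$ satisfy $\kappa_{r+1}=\partial\kappa_r/\partial\vartheta_1$, so by induction $\kappa_{r+1}=\sigma^2(\psi)\kappa_r'(\psi)$. The whole law of $t_1$ is therefore free of $\lambda$. This is the variance criterion for a cut of Barndorff-Nielsen and Koudou (1995).

If $(\psi,\lambda)=\vartheta$, then $e=(t_1-\beta^\top t_2-\mu)/\sigma$, and (c) says that $\beta$, $\mu$ and $\sigma$ depend on $\psi$ only. Applying $\partial_\psi-\beta^\top\partial_\lambda$ to $\mathcal K_\psi-\beta^\top\mathcal K_\lambda=\mu$ gives $\sigma^2-\beta'^\top\mathcal K_\lambda=\mu'$. Differentiation in $\lambda$ then gives $\beta'=0$. Hence, locally, $\mathcal K=\mathcal K_1(\psi)+\mathcal K_2(\lambda+\psi\beta)$, and $t_1-\beta^\top t_2$ is independent of $t_2$.

The converses are immediate. For a mean or a canonical parameter, third-order accuracy therefore holds only when the problem reduces exactly to a one-parameter problem.

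**Example 5.** *Gamma shape.* Let the mean $\mu$ be the nuisance parameter. Then $\partial e/\partial\mu=(y-\mu)/(\mu^2\sqrt i)$, with $i$ as in Example 3. This is orthogonal to $e$, so $\rho=0$ by (19) below, and (10) gives $\Delta=-1/(2\phi^2i)$. The QBR limits are not third-order accurate. By (7), they are conservative for large $n$ at every fixed $\alpha<1/2$.

## 5 Concluding remarks

Under (C1)–(C3) and $\rho>0$, one term accounts for both the loss of third-order accuracy and the uniform bound (8). When $\omega\neq0$ as well, no adjustment of the form (5) has both properties. The unadjusted limits are then the safer choice at very high confidence levels, while at conventional levels (7) gives the size and direction of their error.

The results are asymptotic and pointwise in $\theta_0$, and the constants $c$ and $C$ are not explicit. They do not cover discrete responses, a growing number of nuisance parameters, or unreplicated regression designs. In particular, the agreement with Table 6 of PFM is only qualitative.

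## Appendix A. Joint density of the nuisance estimate and the score

The leading term of the density below is the saddlepoint approximation for M-estimators; see Skovgaard (1990) and Almudevar et al. (2000). We need the next term to be smooth, so we include a proof.

Fix $\psi=\psi_0$. Write $l=(l_1,\ldots,l_p)$, $S(y;\lambda)=(e,l)$ and $j(y;\lambda)=-(l_{ab})$. Bars on these quantities and on the $H_k$ denote sample means. Put $W=\bar e(\widehat\lambda)=T/\sqrt n$. Constants $C$ may change from line to line.

We have $f(y;\theta)/f(y;\theta_0)\le\exp(|\theta-\theta_0|H_1)$. After shrinking $\mathcal N$, condition (C1) therefore justifies all differentiations under expectation signs below. Condition (C2) also holds for $S$, which is a uniformly nonsingular linear transform of the score vector.

Let $M(z;\lambda)=\mathrm E_{\theta_0}\exp\{z^\top S(y;\lambda)\}$. For $(\lambda,w)$ near $(\lambda_0,0)$, the equation $\nabla_z\log M=(w,0)$ has a smooth small solution $z=z(\lambda,w)$. Put

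$$
I(\lambda,w)=z^\top(w,0)-\log M(z;\lambda).
$$

Under the law with density $\exp(z^\top S)f(y;\theta_0)/M$, let $\Sigma(\lambda,w)$ be the covariance matrix of $S$ and $J(\lambda,w)$ the mean of $j$.

**Lemma 1.** *Let $\mathcal B$ be a sufficiently small open ball about $\lambda_0$, and let $\delta>0$ be sufficiently small. The law of $(\widehat\lambda,W)$ is exponentially close, in total variation, to a measure on $\mathcal B\times(-\delta,\delta)$ with density*

$$
\Big(\frac n{2\pi}\Big)^{(p+1)/2}\exp\{-nI(\lambda,w)\}\Big\{\frac{\det J}{(\det\Sigma)^{1/2}}+\frac{b(\lambda,w)}n+O(n^{-2})\Big\}. \tag{11}
$$

*The function $b$ is smooth and the remainder is uniform.*

*Proof.* We have $|W|\le|\bar e(\lambda_0)|+C|\widehat\lambda-\lambda_0|(\bar H_1+\bar H_2)$. By (C3) and Chernoff's bound, the mass outside $\mathcal B\times(-\delta,\delta)$ is exponentially small.

Let $\chi$ be continuous with compact support in this set, and suppose $0\le\chi\le1$. Let $\varphi_\epsilon$ be the density of $p$ independent $N(0,\epsilon^2)$ variables, and put

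$$
X_\epsilon=\int_{\mathcal B}\chi\{\lambda,\bar e(\lambda)\}\,\det\bar j(\lambda)\;\varphi_\epsilon\{\bar l(\lambda)\}\,d\lambda .
$$

We evaluate $\mathrm EX_\epsilon$ in two ways as $\epsilon\to0$.

*First evaluation.* Let $\mathcal G$ be the event that $\bar H_3\le\mathrm EH_3+1$ and that $\|\bar j(\lambda_0)-(i_{ab})\|$ is at most half the least eigenvalue of $(i_{ab})$. Its complement has exponentially small probability. For small $\mathcal B$, the matrix $\bar j$ is positive definite throughout $\mathcal B$ on $\mathcal G$, so $\bar l$ is a diffeomorphism there. A change of variables shows that $0\le X_\epsilon\le1$ on $\mathcal G$. It also shows that $X_\epsilon\to\chi(\widehat\lambda,W)$ on $\mathcal G\cap\{\widehat\lambda\in\mathcal B\}$.

To control $\mathcal G^c$, let $\mathcal G_1$ and $\mathcal G_2$ be the corresponding events for the two halves of the sample. By convexity, $\mathcal G^c\subset\mathcal G_1^c\cup\mathcal G_2^c$. Bound $|\det\bar j|$ by $\bar H_2^{\,p}$, which is an average of products involving at most $p$ observations. Given such a product and a half-sample, choose $m$ observations that occur in neither. By (C2), the conditional expectation of $1\{|\bar e|<\delta\}\varphi_\epsilon(\bar l)$, given all the other observations, is at most $Cn^{p+1}$. This bound is uniform in $\epsilon$ and $\lambda$. The Cauchy–Schwarz inequality now gives

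$$
\mathrm E(|X_\epsilon|;\mathcal G^c)\le Cn^{p+1}\{P(\mathcal G_1^c)^{1/2}+P(\mathcal G_2^c)^{1/2}\}.
$$

Hence $\limsup_{\epsilon\to0}|\mathrm EX_\epsilon-\mathrm E\chi(\widehat\lambda,W)|$ is exponentially small, uniformly in $\chi$.

*Second evaluation.* Consider the signed measure $\mathrm E\{\det\bar j(\lambda);\ \bar S(\lambda)\in\cdot\,\}$. Expand the determinant by columns, and group the terms by the number $r$ of distinct observations involved. For complex $z$ with small real part,

$$
\mathrm E\{\det\bar j\,\exp(nz^\top\bar S)\}
=\sum_{r=1}^p\frac{n(n-1)\cdots(n-r+1)}{n^p}\,M(z;\lambda)^{n-r}N_r(z;\lambda). \tag{12}
$$

The functions $N_r$ are smooth, bounded and free of $n$, and $N_p=\det\mathrm E\{j\exp(z^\top S)\}$.

If $f_m$ is the density of a sum of $m$ copies of $S$, then for small real $z$,

$$
\int\{\exp(z^\top x)f_m(x)\}^2dx\le\|f_m\|_\infty M(2z;\lambda)^m\le C .
$$

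By Plancherel's theorem, $\int|M(z+\mathrm i t;\lambda)|^{2m}dt\le C$.

Also, for each $t_0>0$, the ratio $|M(z+\mathrm it;\lambda)|/M(z;\lambda)$ is uniformly bounded away from one on $|t|\ge t_0$. Otherwise the tilted $m$-fold law, whose second moments are bounded, would put half its mass on the part of a fixed ball where $t^\top x$ lies in an arbitrarily short arc modulo $2\pi$. That set has arbitrarily small volume, which contradicts the $L^2$ bound.

For large $n$, the signed measure therefore has a continuous density, bounded uniformly in $\lambda$. Its value $p_n(\lambda,w)$ at $(w,0)$ is given by Fourier inversion of (12) along $z(\lambda,w)+\mathrm it$. The region $|t|\ge t_0$ contributes an exponentially small multiple of $\exp(-nI)$. On $|t|<t_0$, with $t_0$ small, expand in $\sqrt n\,t$ by Laplace's method. The terms of orders $n^{-1/2}$ and $n^{-3/2}$ are odd and integrate to zero. Since $N_p/M^p=\det J$ at $t=0$, the function $p_n$ has the form (11).

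By dominated convergence, $\mathrm EX_\epsilon\to\iint\chi\,p_n$. Comparing the two evaluations and taking the supremum over $\chi$ proves the lemma. ∎

When $p=0$, only the Fourier inversion is needed, with $M^n$ in place of (12). The integration over $\lambda$ in Appendix B is then omitted.

## Appendix B. Proof of Theorem 1

**Step 1: the exponent.** Let $K(z;\lambda)$ be the cumulant generating function of $S(y;\lambda)$ under $(\psi_0,\lambda)$. Let $k(\tau;\lambda)$ be its partial minimum (9), and $k^*(w;\lambda)$ the Legendre transform of $k$ in $\tau$.

Put $h=\lambda_0-\lambda$. Taylor's formula gives

$$
\log\{f(y;\psi_0,\lambda_0)/f(y;\psi_0,\lambda)\}=h^\top l-\tfrac12h^\top jh+O(|h|^3H_3).
$$

Hence, with $z'=z+(0,h)$,

$$
\log M(z;\lambda)=K(z';\lambda)-\tfrac12h^\top\mathrm E_{z'}(j)\,h+O(|h|^3),
$$

where $\mathrm E_{z'}$ refers to $f(y;\psi_0,\lambda)$ tilted by $z'^\top S$. The shift from $z$ to $z'$ leaves $z^\top(w,0)$ unchanged. Thus $I$ is the maximum over $z'$ of the strongly concave function $z'^\top(w,0)-K(z';\lambda)$, plus a smooth perturbation of order $|h|^2$ and an error $O(|h|^3)$. The unperturbed maximum is $k^*(w;\lambda)$. At its maximizer, $\mathrm E_{z'}(j)=J(\lambda_0,w)+O(|h|)$. Consequently, uniformly for small $w$,

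$$
I(\lambda,w)=k^*(w;\lambda)+\tfrac12(\lambda-\lambda_0)^\top J(\lambda_0,w)(\lambda-\lambda_0)+O(|\lambda-\lambda_0|^3). \tag{13}
$$

In particular, $I$ is strictly convex near $(\lambda_0,0)$, where it takes its minimum value zero.

The minimizer in (9) is $\zeta^a=-\frac12\tau^2v^a+O(\tau^3)$. For $\zeta=O(\tau^2)$,

$$
K(\tau,\zeta)=K(\tau,0)+\tfrac12i_{ab}\zeta^a\zeta^b+\tfrac12\tau^2v_a\zeta^a+\tfrac12\tau A_{ab}\zeta^a\zeta^b+\tfrac16\tau^3\mathrm E(e^3l_a)\zeta^a+O(\tau^6).
$$

Substitution shows that the first five derivatives of $k$ at zero are $0,1,\gamma_3,\bar\gamma_4,\bar\gamma_5$. Series inversion then gives

$$
k^*(w)=\frac{w^2}2-\frac{\gamma_3w^3}6+\frac{(3\gamma_3^2-\bar\gamma_4)w^4}{24}
-\frac{(\bar\gamma_5-10\gamma_3\bar\gamma_4+15\gamma_3^3)w^5}{120}+O(w^6). \tag{14}
$$

**Step 2: the determinants.** Take $\lambda=\lambda_0$ and $w=k'(\tau)$. A linear change of $\lambda$ leaves $\gamma_1$, $\rho$ and $\Delta$ unchanged, so assume that $i_{ab}=\delta_{ab}$. The tilted law has density $1+\tau e+\frac12\tau^2q+O(\tau^3)$ with respect to the true law, with the remainder in $L^2$, and $l$ has mean zero under it. Let $\Sigma_l$ be the block of $\Sigma$ belonging to $l$. Up to $O(\tau^3)$,

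$$
(\Sigma_l)_{ab}=\delta_{ab}+\tau A_{ab}+\tfrac12\tau^2\mathrm E(q\,l_al_b),\qquad
J_{ab}=\delta_{ab}-\tau B_{ab}-\tfrac12\tau^2\mathrm E(q\,l_{ab}).
$$

The Schur complement of $\Sigma_l$ in $\Sigma$ is $k''(\tau)$. Expanding the log determinants gives

$$
\tfrac12\log\frac{\det J}{\det\Sigma}=-\tfrac12\log k''(\tau)+\gamma_1\tau+\tfrac12\Delta\tau^2+O(\tau^3). \tag{15}
$$

**Step 3: change of variable.** With $u=s\sqrt n$, the critical value (5) divided by $\sqrt n$ is exactly $m_0(\lambda,s)+m_1(\lambda,s)/n$, where

$$
m_0=s+\frac{\gamma_3}6s^2+\Big(\frac{\bar\gamma_4}{24}-\frac{\gamma_3^2}{18}+g_3\Big)s^3,\qquad
m_1=\gamma_1-\frac{\gamma_3}6+\Big(\frac{5\gamma_3^2}{36}-\frac{\bar\gamma_4}8+\frac\Delta2+g_1\Big)s .
$$

All coefficients here are evaluated at $\lambda$. For small $\delta_1$ and large $n$, this function increases on $|s|<\delta_1$. Its range lies in $(-\delta,\delta)$ and contains $[-\delta_1/2,\delta_1/2]$.

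Define $R=s\sqrt n$, where $s$ solves $W=m_0(\widehat\lambda,s)+m_1(\widehat\lambda,s)/n$. By Lemma 1 and (13), $R$ is defined outside an event of exponentially small probability. Where it is defined, and for $u<\delta_1\sqrt n$, the events in (2) are $\{R>u\}$ and $\{R<-u\}$.

In the variables $(\lambda,s)$, the density (11) becomes

$$
(n/2\pi)^{(p+1)/2}\exp\{-nF(\lambda,s)\}\{a_0+a_1/n+O(n^{-2})\}.
$$

Here $F=I(\lambda,m_0)$, the function $a_1$ is smooth, and

$$
a_0=\frac{\det J}{(\det\Sigma)^{1/2}}\,\frac{\partial m_0}{\partial s}\,\exp\Big(-m_1\frac{\partial I}{\partial w}\Big),
$$

evaluated at $w=m_0$. Substituting $m_0$ into (14) gives, for every $\lambda$,

$$
k^*(m_0;\lambda)=\tfrac12s^2+g_3s^4-(\omega+\tfrac13\gamma_3g_3)s^5+O(s^6). \tag{16}
$$

The left side is thus $s^2/2$ plus $s^4$ times a smooth function of $(\lambda,s)$. By (13), $F(\cdot,s)$ has gradient $O(s^4)$ and Hessian $J+O(s^4)$ at $\lambda_0$. For small $\mathcal B$ and $s$, it is uniformly strictly convex on $\mathcal B$. Its minimizer is therefore $\lambda_s=\lambda_0+O(s^4)$, and

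$$
F(\lambda_s,s)=k^*\{m_0(\lambda_0,s);\lambda_0\}+O(s^8).
$$

**Step 4: the density of $R$.** Integrate over $\lambda$ by Laplace's method. Up to an exponentially small error in total variation, $R$ has density $\varphi(r)\exp\Gamma_n(r)$ on $|r|<\delta_1\sqrt n$, where, with $s=r/\sqrt n$,

$$
\Gamma_n(r)=-n\{F(\lambda_s,s)-\tfrac12s^2\}+L(s)+n^{-1}L_1(s)+O(n^{-2}).
$$

The functions $L$ and $L_1$ are smooth, and $L(s)=\log a_0(\lambda_0,s)-\frac12\log\det J+O(s^4)$.

At $\lambda_0$ we have $\partial I/\partial w=\tau=s-\frac13\gamma_3s^2+O(s^3)$. By (15), and up to $O(s^3)$, $L(s)$ is the sum of $\gamma_1\tau+\frac12\Delta s^2$ and the three terms

$$
\begin{aligned}
-\tfrac12\log k''(\tau)&=-\tfrac12\gamma_3s+\big(\tfrac5{12}\gamma_3^2-\tfrac14\bar\gamma_4\big)s^2,\\
\log(\partial m_0/\partial s)&=\tfrac13\gamma_3s+\big(\tfrac18\bar\gamma_4-\tfrac29\gamma_3^2+3g_3\big)s^2,\\
-m_1\tau&=-\gamma_1\tau+\tfrac16\gamma_3s+\big(\tfrac18\bar\gamma_4-\tfrac7{36}\gamma_3^2-\tfrac12\Delta-g_1\big)s^2 .
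\end{aligned}
$$

Therefore $L(s)=(3g_3-g_1)s^2+O(s^3)$. Put

$$
Q(r)=g'(r)-rg(r)=-g_3r^4+(3g_3-g_1)r^2+g_1,
$$

and let $b_0=L_1(0)-g_1$. Using (16), we obtain

$$
\Gamma_n(r)=n^{-1}\{Q(r)+b_0\}+O\{(1+|r|^5)n^{-3/2}\}. \tag{17}
$$

If $g_3=0$ at $\theta_0$, we also obtain

$$
\Gamma_n(r)=\omega r^5n^{-3/2}+O(1+r^6n^{-2}). \tag{18}
$$

The constants in these bounds do not increase when $\delta_1$ is decreased.

**Step 5: the tails.** Let $0\le u\le c\sqrt n$ with $c\le\delta_1/2$. Let $Z$ be standard normal conditioned to exceed $u$, and put $V=(Z^2-u^2)/2$. Since the Mills ratio decreases, $P(V>x)\le\exp(-x)$. In particular, the event $\mathcal W=\{Z<\delta_1\sqrt n\}$ fails with exponentially small probability.

Apart from an exponentially small term divided by $\alpha$,

$$
D_n^\pm(u)=\mathrm E\{\exp\Gamma_n(\pm Z);\ \mathcal W\}.
$$

Write $\epsilon_n=(1+u^5)n^{-3/2}$. Since $Q$ is even, (17) shows that on $\mathcal W$ both $\Gamma_n(Z)$ and $\Gamma_n(-Z)$ lie between the two quantities

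$$
\frac{Q(u)+b_0}n\pm C\epsilon_n+Y_\pm,\qquad\text{where}\quad
Y_\pm=\frac{Q(Z)-Q(u)}n\pm C\,\frac{Z^5-u^5}{n^{3/2}} .
$$

We have $|Q(Z)-Q(u)|\le C(1+Z^2)V$ and $Z^5-u^5\le5Z^3V$. For small $\delta_1$ and large $n$, it follows that

$$
|Y_\pm|\le Cn^{-1}(1+Z^2)V\le V/2\quad\text{on }\mathcal W.
$$

Now use $|\exp(Y)-1-Y|\le Y^2\exp|Y|$ and $Z^2=u^2+2V$ to get

$$
\mathrm E\{\exp(Y_\pm);\mathcal W\}=1+\mathrm EY_\pm+O\{(1+u^4)n^{-2}\}.
$$

Here $\mathrm EY_\pm=O\{(1+u^2)/n\}$, which is small when $c$ is small. Also $\mathrm EY_\pm=n^{-1}\{\mathrm EQ(Z)-Q(u)\}+O(\epsilon_n)$. Taking logarithms gives

$$
\log\mathrm E\{\exp\Gamma_n(\pm Z);\mathcal W\}=n^{-1}\{\mathrm EQ(Z)+b_0\}+O(\epsilon_n).
$$

For large $n$, the product of this expectation and $\alpha$ is at least $\exp(-Cc^2n)$. Having fixed $\delta_1$, we may therefore choose $c$ so small that the neglected exponentially small term is absorbed in $O(\epsilon_n)$.

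Since $(\varphi g)'=\varphi Q$, we have $\mathrm EQ(Z)=-\varphi(u)g(u)/\{1-\Phi(u)\}$. This vanishes at $u=0$, while $D_n^+(0)+D_n^-(0)$ is exponentially close to $2$. Hence $b_0=0$, and (6) is proved.

Finally, let $g_3=0$. By (18), for small $\delta_1$,

$$
|\Gamma_n(\pm Z)\mp\omega u^5n^{-3/2}|\le C(1+u^6n^{-2})+V/2\quad\text{on }\mathcal W.
$$

The expectations $\mathrm E\{\exp(\pm V/2);\mathcal W\}$ are bounded away from zero and infinity. This proves (3). ∎

## Appendix C. Proof of Theorem 3

Fix $\lambda\in\Lambda$, and change the nuisance parameter linearly so that $i_{ab}=\delta_{ab}$ at this point. Write $e_a=\partial e/\partial\lambda_a$. Differentiating the identities $\mathrm Ee=0$, $\mathrm Ee^2=1$ and $\mathrm E(e\,l_b)=0$ gives

$$
\mathrm Ee_a=0,\qquad \mathrm E(e\,e_a)=-\tfrac12v_a,\qquad \mathrm E(l_be_a)=-(A_{ab}+B_{ab}). \tag{19}
$$

The functions $e,l_1,\ldots,l_p$ form an orthonormal basis of the affine functions of $t$ with mean zero. Since $e_a$ is such a function,

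$$
e_a=-\tfrac12v_ae-(A_{ab}+B_{ab})\,l_b .
$$

Suppose that $\rho=0$ on $\Lambda$. Then $v_a=\mathrm E(e^2l_a)$ vanishes identically, and $q=e^2-1$. Differentiate $\mathrm E(e^2l_a)=0$ in $\lambda_a$ and sum over $a$. Since $\mathrm E(l_{aa}+l_al_a)=0$, we obtain

$$
\mathrm E\{q\,(l_{aa}+l_al_a)\}=-2\,\mathrm E(e\,l_ae_a)=2(A_{ab}+B_{ab})A_{ab}.
$$

Substitution in (4) gives

$$
2\Delta=-(A_{ab}+B_{ab})(A_{ab}+B_{ab})=-\mathrm E(e_ae_a),
$$

which is (10).

Clearly (a) implies (b). If (b) holds, the odd cubic in (7) has two positive roots and so vanishes identically. Thus $\rho=\Delta=0$ on $\Lambda$. By (10), $e_a=0$ on $\Lambda$, and connectedness gives (c).

If (c) holds, then $\rho=0$ on $\Lambda$ by (19), and $\Delta=0$ by (10). Statement (a) follows from (7). ∎
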